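# ON STABILITY AND ABNORMAL POINTS IN NONLINEAR OPTIMIZATION IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study feasible sets
$$M[H,G]=\{x\in X\mid H(x)=0,\ G(x)\ge 0\}$$
given by finitely many $C^2$ constraints on a separable, infinite-dimensional Hilbert space $X$. In $\mathbf R^n$, a compact feasible set is topologically stable exactly when the Mangasarian-Fromovitz constraint qualification (MFCQ) holds. We show that in $X$ this role passes to a weaker condition of second order (ESCQ): the Hessian belonging to each abnormal multiplier has a positive number in its essential spectrum. We prove three theorems. $(\mathscr A)$ Under ESCQ the feasible set is a topological Hilbert manifold, even where MFCQ fails. $(\mathscr B)$ With no compactness assumption, it is stable in the strong $C^2$-topology if and only if ESCQ holds, and in the strong $C^1$-topology if and only if MFCQ holds. $(\mathscr C)$ Under uniformity assumptions on the derivatives and a uniform version of ESCQ that includes the objective function, a lower level set is a strong deformation retract of a higher one, although Kuhn-Tucker points and abnormal points may lie between them.

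## 1. Introduction, main results

Let $X$ be a real, separable, infinite-dimensional Hilbert space, and let $B(x,c)$ denote an open ball in $X$. Derivatives are taken in the sense of Fréchet. For $F\in C^2(X,\mathbf R^r)$ and $k=1,2$ we put
$$\|F\|_{k,x}=\sum_{i=0}^k\|D^iF(x)\| .$$
The *strong topology* $C^k_S$ on $C^2(X,\mathbf R^r)$ has the basic open neighborhoods
$$\{\tilde F\mid \|\tilde F-F\|_{k,x}<\varepsilon(x)\text{ for all }x\in X\},$$
where $\varepsilon:X\to(0,\infty)$ is continuous.

Fix $r\ge1$ and index sets $I=\{1,\dots,m\}$ and $J=\{m+1,\dots,r\}$, one of which may be empty. We collect the constraint functions in $F=(H,G)=(F_1,\dots,F_r)$ and consider the problem
$$\mathscr P:\ \text{Minimize } f\text{ on } M=M[F]=F^{-1}(K),\qquad K=\{0\}^m\times\mathbf R_+^{r-m}.\tag{1.1}$$
The functions $f,F_i$ are always of class $C^2$. Write $\lambda F=\sum\lambda_iF_i$, and let $\Sigma$ be the set of unit vectors $\lambda\in\mathbf R^r$ with $\lambda_j\ge0$ for $j\in J$. We call $\lambda\in\Sigma$ an *abnormal multiplier* at $x\in M$ if
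$$\lambda F(x)=0,\qquad D(\lambda F)(x)=0.\tag{1.2}$$

For a bounded symmetric bilinear form $Q$ on $X$, the largest point of the essential spectrum is
$$\sigma(Q)=\inf_Y\ \sup\{Q(u,u)\mid u\in Y,\ \|u\|=1\},\tag{1.3}$$
where $Y$ runs through the closed subspaces of finite codimension. Thus $\sigma(Q)>0$ means that $Q$ is uniformly positive definite on some infinite-dimensional subspace.

We use two constraint qualifications at a point $x\in M$. The first is the Mangasarian-Fromovitz condition in its dual form.

**(MFCQ)** There is no abnormal multiplier at $x$.

**(ESCQ)** The *essential spectrum constraint qualification* holds at $x$ if $\sigma(D^2(\lambda F)(x))>0$ for every abnormal multiplier $\lambda$ at $x$.

Clearly (MFCQ) implies (ESCQ). In finite dimensions the essential spectrum is empty, and the two conditions would coincide. With $t^+=\max(t,0)$, condition (ESCQ) says that the number
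$$\mu_F(x)=\min_{\lambda\in\Sigma}\big\{(\lambda F(x))^++\|D(\lambda F)(x)\|+\sigma(D^2(\lambda F)(x))^+\big\}\tag{1.4}$$
is positive.

Guddat, Jongen and Rückmann [7] proved that in $\mathbf R^n$ condition (MFCQ) makes $M$ a topological manifold with boundary. They also proved that, for compact $M$, it is equivalent to the stability of the homeomorphism type. A key step in their necessity proof is that the cone $\|y\|=\|z\|$ is not a manifold [7, Lemma 2.10]. This is seen from the homotopy groups of the spheres that remain when the vertex is deleted. The unit sphere of $X$, however, is contractible. So we ask: *which violations of* (MFCQ) *can still be seen in the topology of the feasible set when $n=\infty$?*

By a *Hilbert manifold* we mean a separable metrizable space, possibly empty, that is locally homeomorphic to $X$. We write $\operatorname{Sing}M$ for the closed set of those points of $M$ that have no neighborhood homeomorphic to an open subset of $X$.

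**THEOREM A (Manifold Theorem).** *Let $\bar x\in M[F]$.*

a. *If* (ESCQ) *holds at $\bar x$, then $\bar x\notin\operatorname{Sing}M[F]$. Hence $M[F]$ is a Hilbert manifold if* (ESCQ) *holds at all its points.*

b. *If* (ESCQ) *fails at $\bar x$, then every $C^2_S$-neighborhood of $F$ contains an $\tilde F$ with $\bar x\in\operatorname{Sing}M[\tilde F]$.*

No assumption is made on the corank of $DF(\bar x)$, on the invertibility of a Hessian, or on the size of the set where (MFCQ) fails.

The stability theorem of [7] has been carried over to semi-infinite problems by Jongen, Twilt and Weber [10], and to noncompact feasible sets by Jiménez and Rückmann [9]. In these results the criterion is a version of (MFCQ). The same is true of Robinson's metric stability theory [15], which covers Banach spaces.

On the other hand, a large Morse index is known to make a degeneracy less harmful. Palais [13] showed that a nondegenerate critical point of infinite index does not change the homotopy type of the lower level sets. Conditions on the index of $D^2(\lambda F)$ yield local solvability at abnormal points; see Agrachev and Sarychev [2] and Arutyunov [3].

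The closest work known to us concerns the endpoint map of sub-Riemannian geometry. Boarotto and Lerario [4] showed that all its fibers have the same homotopy type. Agrachev, Boarotto and Lerario [1] showed that certain abnormal points of corank one and infinite index do not affect the weak homotopy type of the lower level sets of the energy. A recent use of infinite index in that field is [14]. The results of [1], [4] are sufficient conditions for homotopy invariance, for one particular map. We know of no earlier necessary and sufficient condition for stability of the homeomorphism type in infinite dimensions.

**DEFINITION 1.1** (cf. [7]). Let $k\in\{1,2\}$. The set $M[F]$ is *$C^k_S$-stable* if $M[\tilde F]$ is homeomorphic to $M[F]$ for all $\tilde F$ in some $C^k_S$-neighborhood of $F$ in $C^2(X,\mathbf R^r)$.

**THEOREM B (Stability Theorem).** *Let $F\in C^2(X,\mathbf R^r)$.*

a. *$M[F]$ is $C^2_S$-stable if and only if* (ESCQ) *holds at every point of $M[F]$.*

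b. *$M[F]$ is $C^1_S$-stable if and only if* (MFCQ) *holds at every point of $M[F]$.*

For example, let $X$ be the sum of two infinite-dimensional subspaces. Then the cone $\|y\|^2-\|z\|^2=0$ is a $C^2_S$-stable Hilbert manifold which is not $C^1_S$-stable.

We now bring in the objective function. Put
$$M^a=\{x\in M\mid f(x)\le a\},\qquad M_a^b=\{x\in M\mid a\le f(x)\le b\}.$$
The set $M^t$ is the feasible set of the system $F^t=(F,\,t-f)$, whose last component is an additional inequality constraint. The next condition takes the place of both (MFCQ) and the Palais-Smale type Condition C* of [7].

**CONDITION U.** The pair $(f,F)$ satisfies Condition U on $[a,b]$ if the following two statements hold.

U1. The first and second derivatives of $f$ and $F$ are bounded on $M_a^b$. For some $\delta>0$, the second derivatives are uniformly continuous on the $\delta$-neighborhood of $M_a^b$.

U2. $\inf\{\mu_{F^t}(x)\mid x\in M_a^b,\ t=f(x)\}>0$.

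Condition U2 allows Kuhn-Tucker points and abnormal points in $M_a^b$. At such points it requires that the Hessian of each Fritz John Lagrange function $\lambda_0f-\lambda F$ have a negative number in its essential spectrum.

**THEOREM C (Deformation Theorem).** *Let $a<b$, and suppose that Condition* U *holds on $[a,b]$. Then $M^a$ is a strong deformation retract of $M^b$. If, in addition,* (ESCQ) *holds at all $x\in M$ with $f(x)<a$, then $M^a$ and $M^b$ are homeomorphic.*

Section 2 provides the tools, chiefly a continuous retraction onto the feasible set that remains available at abnormal points. Section 3 contains the proofs of the theorems and some comments. Consequences are collected in Section 4.

## 2. Lemmas and preliminary results

We shall use the following four published results.

**(T1)** (Toruńczyk [17].) Let $N$ be a separable, completely metrizable absolute neighborhood retract. Suppose that for every open cover $\mathscr U$ of $N$ and all continuous maps $p_k:[0,1]^k\to N$, $k\ge1$, there are continuous maps $q_k:[0,1]^k\to N$ with two properties:

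- for all $k$ and $s$, the points $p_k(s)$ and $q_k(s)$ lie in a common member of $\mathscr U$;
- each point of $N$ has a neighborhood that meets the image of $q_k$ for at most one $k$.

Then $N$ is a Hilbert manifold.

**(T2)** (Henderson and Schori [8].) Homotopy equivalent Hilbert manifolds are homeomorphic.

**(T3)** (Smale [16].) A $C^1$ Fredholm map of negative index between separable $C^1$-manifolds modelled on Hilbert spaces has a meagre image.

**(T4)** (Mazurkiewicz and Sierpiński [12].) The countable compact subsets of $\mathbf R$ fall into uncountably many homeomorphism types.

It follows from (1.3) that $|\sigma(Q)-\sigma(Q')|\le\|Q-Q'\|$. It also follows that $\sigma(Q)$ does not change when $Q$ is restricted to a closed subspace of finite codimension. Below, $Y$ always denotes such a subspace, and $P$ is the orthogonal projection onto $Y$.

The first lemma is a parametric form of the orthogonalization argument familiar from the theory of the essential numerical range (cf. [5]).

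**LEMMA 2.1.** *Let $Z$ be a separable metric space. Let the symmetric forms $Q_z$ and the linear maps $A_z:X\to\mathbf R^r$ depend norm-continuously on $z\in Z$, and let $\eta:Z\to(0,\infty)$ be continuous. Then there is a continuous map $u:Z\to Y$ with*
$$\|u(z)\|=1,\qquad Q_z(u(z),u(z))\ge\sigma(Q_z)-\eta(z),\qquad \|A_zu(z)\|\le\eta(z).$$

PROOF. Cover $Z$ by countably many open sets $Z_i$, with points $z_i\in Z_i$, such that
$$\|Q_z-Q_{z_i}\|+\|A_z-A_{z_i}\|\le\eta(z)/8,\qquad \eta(z_i)\le2\eta(z)\qquad(z\in Z_i).$$
Let $(\varphi_i)$ be a locally finite partition of unity subordinate to this cover. Choose unit vectors $u_i\in Y$ successively so that
$$\langle u_i,u_j\rangle=Q_{z_l}(u_i,u_j)=0,\qquad A_{z_l}u_i=0\qquad(j<i,\ l\le i),$$
$$Q_{z_i}(u_i,u_i)\ge\sigma(Q_{z_i})-\eta(z_i)/8.$$
The first line imposes finitely many linear conditions on $u_i$, so the choice is possible by (1.3). Put $u=\sum\sqrt{\varphi_i}\,u_i$. This is a continuous field of unit vectors.

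Fix $z$, write $\eta=\eta(z)$, and let $l$ be the least index with $\varphi_l(z)>0$. Then $A_{z_l}u(z)=0$, so $\|A_zu(z)\|\le\eta/8$. Moreover,
$$Q_{z_l}(u(z),u(z))=\sum\varphi_i(z)\,Q_{z_l}(u_i,u_i).$$
Whenever $\varphi_i(z)>0$ we have
$$Q_{z_l}(u_i,u_i)\ge Q_{z_i}(u_i,u_i)-\tfrac28\eta\ge\sigma(Q_{z_i})-\tfrac48\eta\ge\sigma(Q_z)-\tfrac58\eta .$$
Replacing $Q_{z_l}$ by $Q_z$ costs at most another $\eta/8$. ∎

Given $F$ and $Y$, put
$$\rho(x)=d(F(x),K),\qquad \kappa(x)=1+\|DF(x)\|+\|D^2F(x)\|.$$
For $x\notin M$, define $\lambda=\lambda(x)$ by requiring that $F(x)+\rho(x)\lambda$ be the point of $K$ nearest to $F(x)$. Then $\lambda\in\Sigma$ and $\lambda F(x)=-\rho(x)$. With this $\lambda$ put
$$w(x)=P\nabla(\lambda F)(x),\qquad \beta(x)=\sigma(D^2(\lambda F)(x))^+,\qquad \gamma(x)=\big(\|w(x)\|^2+\beta(x)^2\big)^{1/2}.\tag{2.1}$$
These quantities are continuous on $X\setminus M$, and $\gamma\le\kappa$.

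**DEFINITION 2.1.** Let $0<c\le1$. The point $\bar x$ is *$c$-regular* for $(F,Y)$ if the following hold for all $x,x'\in B(\bar x,c)$.

(R1) $\kappa(x)\le1/c$.

(R2) If $0<\rho(x)\le c$, then $\gamma(x)\ge c$ and $\|D^2F(x')-D^2F(x)\|\le\gamma(x)/20$.

The point $\bar x$ is *stably $c$-regular* if, for all $x,x'\in B(\bar x,c)$, statements (R1) and (R2) hold for every system $\tilde F$ with $\|\tilde F-F\|_{2,x}\le c$ and $\|\tilde F-F\|_{2,x'}\le c$. When $Y$ is not mentioned, $Y=X$.

Directly from the definition we obtain:
$$\bar x\text{ stably }c\text{-regular},\quad c'>0,\quad \|\bar x'-\bar x\|+c'\le c\quad\Longrightarrow\quad \bar x'\text{ stably }c'\text{-regular}.\tag{2.2}$$

**LEMMA 2.2.** *Let $\mu_F(\bar x)>0$. Then there is a $c>0$ such that $\bar x$ is stably $c$-regular for $(F,Y)$ whenever $Y$ contains the gradients $\nabla F_i(\bar x)$. The number $c$ depends only on a positive lower bound for $\mu_F(\bar x)$, an upper bound for $\kappa(\bar x)$, and a modulus of continuity of $D^2F$ at $\bar x$.*

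PROOF. Let $\mu_F(\bar x)\ge3a>0$. In terms of the data listed, choose $c\le\min(a,1)$ so small that (R1) holds for the systems concerned and
$$\sum_{i=0}^2\|D^i\tilde F(x)-D^iF(\bar x)\|\le a/40$$
whenever $x\in B(\bar x,c)$ and $\|\tilde F-F\|_{2,x}\le c$. Since $P\nabla(\lambda F)(\bar x)=\nabla(\lambda F)(\bar x)$, it follows that for all $\lambda\in\Sigma$
$$(\lambda\tilde F(x))^++\|P\nabla(\lambda\tilde F)(x)\|+\sigma(D^2(\lambda\tilde F)(x))^+\ge2a .$$
If $x\notin M[\tilde F]$ and $\lambda=\lambda(x)$ is formed with $\tilde F$, the first term vanishes. Hence $\gamma(x)\ge a$ for $\tilde F$. Since also $\|D^2\tilde F(x')-D^2\tilde F(x)\|\le a/20$, we get (R2). ∎

From now on we abbreviate $\bar c=c/4$ and put
$$V(\bar x,c)=\{x\mid \|x-\bar x\|<c/2,\ \rho(x)<\bar c^{\,10}\}.$$
The next proof is an iteration in the manner of Graves [6], with a second-order term added to each step.

**LEMMA 2.3.** *Let $V$ be the union of the open sets $V(\bar x,c)$ over all pairs $(\bar x,c)$ such that $\bar x$ is $c$-regular for $(F,Y)$. There is a continuous map $R:V\to M$ with $R(x)-x\in Y$ such that, for each such pair,*
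$$\|R(x)-x\|\le\bar c^{\,-4}\sqrt{\rho(x)}\qquad\text{on }V(\bar x,c).\tag{2.3}$$
*In particular, $R$ is the identity on $M\cap V$.*

PROOF. On $X\setminus M$ put $\tau=\rho/\kappa^2$. On the open subset where $\beta>0$, Lemma 2.1 gives a continuous field of unit vectors $u(x)\in Y$ with
$$D^2(\lambda F)(x)(u,u)\ge0.9\,\beta,\qquad \|DF(x)u\|\le\sqrt{\tau\gamma^3}/20 .$$
Define
$$v(x)=\tau w+\sqrt{2\tau\beta}\;u.\tag{2.4}$$
Terms containing $u$ are read as zero where $\beta=0$, and we set $v=0$ on $M$. We have $\|v\|\le\tau\gamma+\sqrt{2\tau\gamma}$ and $\tau\gamma\le\rho$. Hence $T(x)=x+v(x)$ is continuous on all of $X$, and
$$\|v\|\le2\sqrt{\tau\gamma}\le2\sqrt\rho\qquad\text{if }0<\rho\le\tfrac14.\tag{2.5}$$

Let $\bar x$ be $c$-regular. Suppose that $x$ and $T(x)$ lie in $B(\bar x,c)$ and that $0<\rho(x)<\bar c^{\,10}$. By (R2) we have $\rho\le\gamma/400$. Taylor's formula gives
$$F(x+v)=F(x)+\tau q+e_0+e_1+e_2,\qquad q=DF(x)w+\beta D^2F(x)(u,u),$$
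where $e_0$ is the remainder after the quadratic term and
$$e_1=\sqrt{2\tau\beta}\,DF(x)u,\qquad e_2=\tfrac12\tau^2D^2F(x)(w,w)+\tau\sqrt{2\tau\beta}\,D^2F(x)(w,u).$$
Each of the three errors is at most $\tau\gamma^2/10$:
$$\|e_0\|\le\frac12\cdot\frac{\gamma}{20}\cdot4\tau\gamma,\qquad \|e_1\|\le\frac{\sqrt2}{20}\,\tau\gamma^2,\qquad \|e_2\|\le2\kappa(\tau\gamma)^{3/2}=2\tau\gamma^2\sqrt{\rho/\gamma}.$$
Further, $\langle\lambda,q\rangle\ge0.9\gamma^2$ and $\|q\|\le\kappa\gamma$. Using $\tau\kappa^2=\rho$, we find
$$\|\rho\lambda-\tau q\|^2\le\rho^2-0.8\,\rho\tau\gamma^2\le(\rho-0.4\,\tau\gamma^2)^2 ,$$
and the last bracket is positive. Since $F(x)+\rho\lambda\in K$, we conclude that
$$\rho(T(x))\le\rho-0.1\,\tau\gamma^2\le\theta\rho(x),\qquad\theta=1-c^4/10.\tag{2.6}$$

Now let $x\in V(\bar x,c)$. Note that
$$\sum_{k\ge0}2\sqrt{\theta^k\rho(x)}\le40c^{-4}\sqrt{\rho(x)}\le\bar c^{\,-4}\sqrt{\rho(x)}<c/4 .$$
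By induction, (2.5) and (2.6) show that all iterates $T^k(x)$ stay in $B(\bar x,c)$ and satisfy $\rho(T^k(x))\le\theta^k\rho(x)$. The iterates therefore converge uniformly on $V(\bar x,c)$. The map $T$ does not depend on $(\bar x,c)$, so $R=\lim T^k$ is well defined on $V$ and has the stated properties. ∎

**REMARK 2.1.** Definition 2.1 and Lemmas 2.2 and 2.3 have a first-order version. Put $\beta=0$ and $\kappa=1+\|DF\|$, and omit the last term in (1.4). Replace $D^2F$ by $DF$ in (R2) and in the statement of Lemma 2.2, and replace $\|\cdot\|_{2,x}$ by $\|\cdot\|_{1,x}$. Then $v=\tau w$, and $F(x+v)=F(x)+\tau DF(x)w+e$ with $\|e\|\le\tau\gamma^2/20$. The remaining estimates are unchanged. At a feasible point, the hypothesis of Lemma 2.2 becomes (MFCQ).

The remaining lemmas serve the necessity statements. The *$k$-jet* of a map at a point consists of its derivatives of order $0,\dots,k$ there.

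**LEMMA 2.4.** *Let $k\in\{1,2\}$, let $\mathscr O$ be a $C^k_S$-neighborhood of $F$, and let $\bar x\in X$. Every $C^2$-germ at $\bar x$ whose $k$-jet is sufficiently close to that of $F$ is the germ of some $\tilde F\in\mathscr O$.*

PROOF. The function $\varepsilon$ defining $\mathscr O$ is bounded away from zero on some ball $B(\bar x,t_0)$. Let $\chi$ be a smooth function of $\|x\|^2$ which equals one near $0$ and is supported in $B(0,1)$. Put $\chi_t(x)=\chi((x-\bar x)/t)$.

First add to $F$ the difference of the two Taylor polynomials of degree $k$, multiplied by $\chi_{t_0}$. This is a small perturbation. The remaining difference $\psi$ of the germs has vanishing $k$-jet. Hence $\chi_t\psi$ tends to zero uniformly, with its derivatives up to order $k$, as $t\to0$. Add $\chi_t\psi$ for small $t$. ∎

**LEMMA 2.5.** *Every $C^2_S$-neighborhood $\mathscr O$ of $F$ contains an $\tilde F$ such that $\sigma(D^2(\lambda\tilde F)(x))\ge0$ for all $x\in M[\tilde F]$ and all abnormal multipliers $\lambda$ at $x$.*

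PROOF. Let $\mathscr O$ be given by $\varepsilon$. Cover $X$ by balls $B(x_i,t_i)$, $i\ge1$, such that $\varepsilon\ge\varepsilon_i>0$ on $B(x_i,2t_i)$. Let $\chi_i$ be smooth with bounded derivatives, equal to one on $B(x_i,t_i)$ and supported in $B(x_i,2t_i)$. Let $\mathscr E$ be the separable Hilbert space of square summable sequences $p=(A_i,b_i)$ in $L(X,\mathbf R^r)\times\mathbf R^r$. Put
$$F^{(p)}(x)=F(x)+\sum_i\delta_i\chi_i(x)\big(A_i(x-x_i)+b_i\big).$$
Take $\delta_i>0$ so small that the $i$-th term has $\|\cdot\|_{2,x}\le2^{-i}\min(1,\varepsilon_i)\|p\|$ for all $x$. Then $(p,x)\mapsto F^{(p)}(x)$ is of class $C^2$, and $F^{(p)}\in\mathscr O$ for $\|p\|<1$.

Fix a nonempty set $I'\subset I\cup J$, and let $\lambda$ run through the unit sphere of $\mathbf R^{I'}$. On the open set of triples $(p,x,\lambda)$ with $\sigma(D^2(\lambda F^{(p)})(x))<0$, consider the $C^1$-map
$$\Psi(p,x,\lambda)=\big((F^{(p)}_l(x))_{l\in I'},\ \nabla(\lambda F^{(p)})(x)\big)\in\mathbf R^{I'}\times X .$$
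The derivative $D_p\Psi$ is surjective, as one sees by varying $(A_i,b_i)$ for an $i$ with $x\in B(x_i,t_i)$. So $\Psi^{-1}(0)$ is a separable $C^1$-manifold.

Since $\sigma<0$, the Hessian of $\lambda F^{(p)}$ is a self-adjoint Fredholm operator and has index zero. Therefore $D_{(x,\lambda)}\Psi$ is Fredholm of index $(|I'|-1)-|I'|=-1$. The projection $\Psi^{-1}(0)\to\mathscr E$ is then Fredholm of the same index, and by (T3) its image is meagre.

Choose $p$ with $\|p\|<1$ outside these images for all $I'$. An abnormal multiplier of $F^{(p)}$ with $\sigma<0$ would give a zero of $\Psi$, with $I'$ the support of the multiplier. So there is none. ∎

**LEMMA 2.6.** *Let $k\ge0$ be finite, and let $\Gamma$ be one of the cones $\{\|y\|=\|z\|\}$ and $\{\|y\|\ge\|z\|\}$ in $\mathbf R^k\times X$. Then the singular homology group $H_k(\Gamma,\Gamma\setminus\{0\})$ is nonzero. In a Hilbert manifold, all local homology groups vanish.*

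PROOF. The second statement holds because $X$ and $X\setminus\{0\}$ are contractible. The cone $\Gamma$ is contractible too. The map $(y,z)\mapsto(y,z/\|y\|)$ identifies $\Gamma\setminus\{0\}$ with the product of $\mathbf R^k\setminus\{0\}$ and either the unit sphere or the closed unit ball of $X$. Both of these are contractible. So $\Gamma\setminus\{0\}$ has the homotopy type of $S^{k-1}$, which is empty for $k=0$, and the group in question is $\mathbf Z$. ∎

The first step of the next proof, a reduction to corank one, follows the necessity proof in [7].

**LEMMA 2.7.** *Let $\lambda$ be an abnormal multiplier at $\bar x\in M[F]$, let $\sigma_0=\sigma(D^2(\lambda F)(\bar x))$, and let $\mathscr O$ be a $C^2_S$-open neighborhood of $F$.*

(i) *If $\sigma_0\le0$, then $\bar x\in\operatorname{Sing}M[\tilde F]$ for some $\tilde F\in\mathscr O$.*

(ii) *Let $\sigma_0=0$, and let $C\subset\mathbf R$ be nonempty, countable and compact. Then there are an $\tilde F\in\mathscr O$, an open set $W\subset X$ and a homeomorphic copy $C'\subset W\cap\operatorname{Sing}M[\tilde F]$ of $C$ such that* (MFCQ) *holds at all points of $(W\cap M[\tilde F])\setminus C'$.*

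PROOF. We modify $F$ finitely many times within $\mathscr O$, using Lemma 2.4, and keep the name $F$.

*Step 1: coordinates.* Let $J_+=\{j\in J\mid\lambda_j>0\}$. Choose $i_0\in J_+$ if $J_+\neq\varnothing$, and otherwise choose $i_0\in I$ with $\lambda_{i_0}\ne0$. Put $I_1=(I\cup J_+)\setminus\{i_0\}$ and $J_1=J_+\setminus\{i_0\}$.

By adding small constants, make the constraints $j\in J\setminus J_+$ inactive at $\bar x$. By adding small linear functions of $x-\bar x$, make the derivatives $DF_i(\bar x)$, $i\in I_1$, linearly independent. Compensate in $F_{i_0}$ so that the germ of $\lambda F$ is unchanged.

Let $X_1$ be the common kernel of these derivatives. Put $a=(F_i(x))_{i\in I_1}$, and let $\xi$ be the orthogonal projection of $x-\bar x$ onto $X_1$. Then $(a,\xi)$ are local $C^2$-coordinates at $\bar x$. Write
$$\lambda F=\psi(a,\xi),\qquad\psi_0(\xi)=\psi(0,\xi).$$
We have $\psi(0)=0$ and $D\psi(0)=0$. Consequently $Q=D^2\psi_0(0)$ is the restriction of $D^2(\lambda F)(\bar x)$ to $X_1$, and $\sigma(Q)=\sigma_0$.

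*Step 2: normal form.* For small $\delta>0$, let $E$ be the spectral subspace of $Q$ for $[-\delta,\delta]$. The spectral subspace for $(\delta,\infty)$ has finite dimension $k$, because $\sigma_0\le0$. Let $Q'=Q$ on $E^\perp$, and define $Q'$ on $E$ as follows.

- In case (i), let $Q'=-\delta\,\mathrm{Id}$ on $E$.
- In case (ii) we have $E\neq0$. Let $Q'=0$ on one line in $E$, and $Q'=-\delta\,\mathrm{Id}$ on its orthogonal complement in $E$.

Then $\|Q'-Q\|\le2\delta$. By changing $F_{i_0}$, we may therefore add $\frac12Q'(\xi,\xi)-\psi_0(\xi)$ to the germ of $\psi$. After a linear change of the variable $\xi$ we have, near the origin,
$$\psi_0=\|y\|^2-\|z\|^2 .$$
Here $\xi=(y,z)$ in case (i), and $\xi=(t,y,z)$ with $t\in\mathbf R$ in case (ii). The variable $y$ lies in $\mathbf R^k$, and $z$ lies in an infinite-dimensional Hilbert space.

Choose a product neighborhood $W=W_1\times W_2$ of the origin, with $W_1$ a ball in the $a$-space. Take it so small that on $W$ this formula holds, the constraints $j\in J\setminus J_+$ are inactive, and
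$$|\partial\psi/\partial a_j|<\lambda_j,\qquad j\in J_1.\tag{2.7}$$

In case (ii) we make one more change. Shrink $W$ so that there is a cutoff function, as in Lemma 2.4, which equals one on $W$ and whose support lies in a ball where the function $\varepsilon$ describing a neighborhood of $F$ in $\mathscr O$ is bounded away from zero. Rescale $C$ so that $C'=\{a=0,\ t\in C,\ y=0,\ z=0\}$ lies in $W$.

Choose a $C^2$-function $\phi\le0$ on $\mathbf R$ with zero set $C$ which is strictly monotone on each side near every isolated point of $C$. For instance, take $-\epsilon_i\exp(-\frac1{t-p}-\frac1{q-t})$ on the $i$-th bounded complementary interval $(p,q)$, with rapidly decreasing $\epsilon_i>0$. On an unbounded complementary interval with endpoint $p$, take $-\exp(-1/|t-p|)$. After multiplying $\phi$ by a small positive constant and cutting off, we may add $\phi(t)$ to $\psi$ on $W$. This preserves (2.7) and gives
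$$\psi_0=\phi(t)+\|y\|^2-\|z\|^2.\tag{2.8}$$

*Step 3: local homology.* If $J_+=\varnothing$, then $M\cap W$ equals $M_0=\{a=0,\ \psi_0=0\}\cap W$. If $J_+\neq\varnothing$, then $M\cap W$ is given by
$$a_i=0\ \ (i\in I),\qquad a_j\ge0\ \ (j\in J_1),\qquad \psi(a,\xi)-\sum_{j\in J_1}\lambda_ja_j\ge0 .$$
By (2.7), the last expression is strictly decreasing in each $a_j$. Hence scaling $a$ to zero deforms $M\cap W$ onto $M_0=\{a=0,\ \psi_0\ge0\}\cap W$. Moreover, if $\psi_0(\xi_0)=0$, then $(0,\xi_0)$ is the only point of $M\cap W$ over $\xi_0$, so the deformation preserves the complement of this point. In both cases, $M$ and $M_0$ have the same local homology at such a point $(0,\xi_0)$.

Statement (i) now follows from Lemma 2.6.

In case (ii), let $t_0$ be an isolated point of $C$. Then $t'=\operatorname{sgn}(t-t_0)\sqrt{-\phi(t)}$ is a topological coordinate near $t_0$, and it turns (2.8) into $\|y\|^2-\|(z,t')\|^2$. By Lemma 2.6 the corresponding point of $C'$ lies in $\operatorname{Sing}M$. The isolated points of a countable compact set are dense in it, and $\operatorname{Sing}M$ is closed. Hence $C'\subset\operatorname{Sing}M$.

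*Step 4: the abnormal points in case* (ii). Let $\lambda'$ be an abnormal multiplier at a point $(a,\xi)\in M\cap W$. It is supported in $I\cup J_+$. With $\nu=\lambda'_{i_0}/\lambda_{i_0}$ we have
$$\lambda'F=\nu\psi+\sum_{i\in I_1}(\lambda'_i-\nu\lambda_i)a_i .$$
The $a_i$ are coordinates, so $\nu\ne0$. Differentiation with respect to $a_j$ gives $\lambda_j'=\nu(\lambda_j-\partial\psi/\partial a_j)\ne0$ for $j\in J_1$. Thus all constraints in $I\cup J_+$ are active, which means that $a=0$ and $\psi_0(\xi)=0$. Differentiation with respect to $\xi$ gives $D\psi_0(\xi)=0$. By (2.8) the point belongs to $C'$. ∎

## 3. Proof of Theorems A, B, C and comments

**Proof of Theorem A.**

Part b is Lemma 2.7(i). For part a, let $X_0$ be the span of the gradients $\nabla F_i(\bar x)$, take $c$ from Lemma 2.2, and put $N=M\cap B(\bar x,c/4)$. The set $N$ is separable and completely metrizable. With $Y=X$, the map $R$ of Lemma 2.3 retracts the open subset $R^{-1}(N)$ of $X$ onto $N$. So $N$ is an absolute neighborhood retract, and it remains to verify the approximation property in (T1).

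Let $\mathscr U$ and $p_k$ be given. For $x\in N$ put
$$\alpha(x)=\sup\{t\le c/4\mid M\cap B(x,t)\text{ is contained in a member of }\mathscr U\}.$$
This function is positive and 1-Lipschitz. Put $\eta=\eta_0\alpha^2$, where the constant $\eta_0>0$ is so small that on $N$
$$\eta/c<\bar c^{\,10},\qquad \eta+\bar c^{\,-4}\sqrt{\eta/c}\le\alpha/2 .\tag{3.1}$$
By (R1), for $x\in N$ and any unit vector $e$ we have $\rho(x+\eta(x)e)\le\eta(x)/c$. Hence $x+\eta(x)e\in V(\bar x,c)$.

Suppose that $q_1,\dots,q_{k-1}$ have been constructed. An orthonormal sequence, regarded as a sequence of linear functionals, tends to zero uniformly on compact sets. So there is a unit vector $e_k\perp X_0$ with
$$|\langle x,e_k\rangle|\le\tfrac14\min_s\eta(p_k(s))$$
for all $x$ in the images of $p_k,q_1,\dots,q_{k-1}$. Let $R_k$ be the map of Lemma 2.3 for $Y=e_k^\perp\supset X_0$, and define
$$q_k(s)=R_k\big(p_k(s)+\eta(p_k(s))\,e_k\big).$$
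By (2.3) and (3.1),
$$\|q_k(s)-p_k(s)\|\le\tfrac12\alpha(p_k(s)).\tag{3.2}$$
Thus $p_k(s)$ and $q_k(s)$ lie in a common member of $\mathscr U$, and in particular $q_k(s)\in N$.

The map $R_k$ moves points orthogonally to $e_k$. So for $j<k$ and all $s,s'$,
$$\|q_k(s)-q_j(s')\|\ge\langle q_k(s)-q_j(s'),e_k\rangle\ge\tfrac12\eta(p_k(s)).\tag{3.3}$$
Let $x\in N$, and suppose that $\|q_k(s)-x\|\le\alpha(x)/4$. From (3.2) we get
$$\alpha(p_k(s))\ge\tfrac23\alpha(q_k(s))\ge\tfrac12\alpha(x).$$
The right-hand side of (3.3) is then at least $\eta_0\alpha(x)^2/8$. Consequently, a ball about $x$ of radius less than $\min\{\alpha(x)/4,\ \eta_0\alpha(x)^2/16\}$ meets the image of at most one $q_k$. By (T1), $N$ is a Hilbert manifold. ∎

**Proof of Theorem B.**

*Sufficiency part.* We begin with statement a. Put
$$\Delta(x)=\sup\{c\mid x\text{ is stably }c\text{-regular for }F\}.$$
On $M$ this function is positive by Lemma 2.2. Outside $M$ it is also positive, because there (R2) is vacuous for small $c$. By (2.2), $\Delta$ is 1-Lipschitz. Put $c(x)=\Delta(x)/2$, and let $\tilde F$ belong to the $C^2_S$-neighborhood
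$$\|\tilde F-F\|_{2,x}<\bar c(x)^{80},\qquad x\in X.\tag{3.4}$$
On the ball $B(x,c(x))$ we have $\|\tilde F-F\|_{2,\cdot}\le\Delta/4\le c(x)$. Hence every point $x$ is $c(x)$-regular for both $F$ and $\tilde F$.

First, $\tilde F$ satisfies (ESCQ). Otherwise, let $\lambda$ be an abnormal multiplier at some $x\in M[\tilde F]$ with $\sigma(D^2(\lambda\tilde F)(x))\le0$. Consider the system $\tilde F-\delta\lambda$ for a small constant $\delta>0$. The point of $K$ nearest to $\tilde F(x)-\delta\lambda$ is $\tilde F(x)$. So for this system $\rho(x)=\delta$, $\lambda(x)=\lambda$ and $\gamma(x)=0$, which contradicts the stable $c(x)$-regularity of $x$. By Theorem A, both feasible sets are therefore Hilbert manifolds.

By (T2) it now suffices to show that they are homotopy equivalent. Let $F',F''$ be the systems $F,\tilde F$ in either order, and mark the associated objects with the same primes. Let $x\in M'$ and $c=c(x)$. By (3.4) we have $\rho''(x)\le\bar c^{\,80}$. By (R1), $\rho'$ has Lipschitz constant $1/c\le1/\bar c$ on $B(x,c)$. Using (2.3) twice, we obtain in turn
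$$\|R''x-x\|\le\bar c^{\,36},\qquad \rho'(R''x)\le\bar c^{\,35},\qquad \|R'R''x-x\|\le\bar c^{\,12}.$$
On the segment from $x$ to $R'R''x$ we thus have $\rho'\le\bar c^{\,11}$, so this segment lies in $V'(x,c)$. Consequently
$$(x,s)\mapsto R'\big((1-s)x+sR'R''x\big),\qquad 0\le s\le1,$$
is a homotopy in $M'$ from the identity to $R'R''$. Since this holds for both orders, $R'':M'\to M''$ and $R':M''\to M'$ are homotopy inverses. In particular, if one of the sets is empty then so is the other.

For statement b, repeat the argument with the first-order notions of Remark 2.1. The neighborhood (3.4) becomes a $C^1_S$-neighborhood, and the argument with $\tilde F-\delta\lambda$ shows that $\tilde F$ satisfies (MFCQ). Since $\tilde F$ is of class $C^2$, Theorem A applies as before.

*Necessity part.* Let $\mathscr O$ be a $C^2_S$-open neighborhood of $F$ on which all feasible sets are homeomorphic to $M$.

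*Claim: no system in $\mathscr O$ has an abnormal multiplier whose Hessian satisfies $\sigma=0$.*

Suppose that some system has one. Let $C\subset\mathbf R$ be nonempty, countable and compact, and apply Lemma 2.7(ii) to that system. By Theorem A we have $W\cap\operatorname{Sing}M[\tilde F]=C'$. So $\operatorname{Sing}M[\tilde F]$ has a compact, relatively open subset homeomorphic to $C$. The same is then true of $\operatorname{Sing}M$, and this holds for every $C$.

But $\operatorname{Sing}M$ has a countable base, and each compact open subset is a finite union of members of that base. There are thus only countably many compact open subsets. This contradicts (T4) and proves the Claim.

By the Claim and Lemma 2.5, $\mathscr O$ contains a system that satisfies (ESCQ) at all its feasible points. Its feasible set is a Hilbert manifold by Theorem A.a. Hence the feasible sets of all systems in $\mathscr O$ are Hilbert manifolds. By Theorem A.b, $F$ satisfies (ESCQ) at all points of $M$. This proves necessity in statement a.

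Finally, let $\mathscr O$ be $C^1_S$-open, and hence also $C^2_S$-open. Suppose that $\lambda$ is an abnormal multiplier at $\bar x\in M$. By Lemma 2.4 with $k=1$, some system in $\mathscr O$ coincides near $\bar x$ with the affine Taylor polynomial of $F$. For this system $\lambda$ is still an abnormal multiplier, and its Hessian is zero. This contradicts the Claim and proves necessity in statement b. ∎

**REMARK 3.1.** For noncompact sets it is not enough to create or destroy one singularity, since infinitely many singularities of the same kind might absorb the change. This difficulty is pointed out in [7, Remark 3.5]. The Claim avoids it by producing uncountably many different singularities, more than a separable space can contain as open pieces of its singular set.

**REMARK 3.2.** Infinite Morse index does not suffice for stability. On $\ell_2$, the Hessian of $h(x)=\sum(-1)^kx_k^2/k$ has infinitely many eigenvalues of each sign. But $\sigma(\pm D^2h)=0$, so $\{h=0\}$ is not $C^2_S$-stable. The endpoint maps in [1], [4] also have compact Hessians. The results of those papers are therefore not special cases of ours, nor do they imply ours.

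**REMARK 3.3.** The homeomorphisms in Theorem B come from (T2). We do not claim that they extend to an isotopy of the ambient space, as they do in [7, Remark 3.3]. We also make no claim about necessity for topologies that involve derivatives of order three or more.

**Proof of Theorem C.**

By Condition U and Lemma 2.2, there is a single $c>0$ such that every $x\in M_a^b$ is stably $c$-regular for $F^{f(x)}$. Then $x$ is $c$-regular for $F^t$ whenever $|t-f(x)|\le c$. Let $\rho_t$, $V_t$ and $R_t$ be the objects of Section 2 for the system $F^t$.

Let $a\le t'<t\le b$ with $t-t'\le\bar c^{\,40}$. For $x\in M_{t'}^t$ we have $\rho_{t'}(x)\le\bar c^{\,40}$, and hence $\|R_{t'}x-x\|\le\bar c^{\,16}$. On the segment from $x$ to $R_{t'}x$ we have $\rho_t\le\bar c^{\,15}$, so this segment lies in $V_t(x,c)$. For $0\le s\le1$ define
$$\mathscr H(x,s)=\begin{cases}x,&x\in M^{t'},\\ R_t\big((1-s)x+sR_{t'}x\big),&x\in M_{t'}^t.\end{cases}$$
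The two sets are closed, and the formulas agree where $f(x)=t'$. So $\mathscr H$ is continuous, and its values lie in $M^t$. For $x\in M_{t'}^t$ we have $\mathscr H(x,0)=x$ and $\mathscr H(x,1)=R_{t'}x\in M^{t'}$. Thus $M^{t'}$ is a strong deformation retract of $M^t$. Finitely many such steps lead from $b$ to $a$.

Under the additional hypothesis, the systems $F^a$ and $F^b$ satisfy (ESCQ) at all their feasible points. Where $f<a$, the last constraint is inactive and the hypothesis applies. Where $f\ge a$, it follows from U2. Hence $M^a$ and $M^b$ are homotopy equivalent Hilbert manifolds, and (T2) completes the proof. ∎

**REMARK 3.4.** Lemmas 2.2 and 2.3 give the local error bound $d(x,M)\le\mathrm{const}\cdot\sqrt{\rho(x)}$ under (ESCQ). Estimates of this order at abnormal points are familiar (cf. [3]). The points $(y,0)$ near the cone $\|y\|^2=\|z\|^2$ show that the exponent cannot be improved. In Hilbert space, therefore, $C^2_S$-stability does not imply metric regularity.

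## 4. Some consequences

A constant change of the right-hand side need not be small in the strong topology. Under uniform hypotheses, such perturbations are covered as well.

**COROLLARY 4.1.** *Let $\delta>0$ and $S=\{x\mid d(F(x),K)\le\delta\}$. Suppose that $DF$ and $D^2F$ are bounded on $S$, that $D^2F$ is uniformly continuous on the $\delta$-neighborhood of $S$, and that $\inf_S\mu_F>0$. Then there is a constant $\varepsilon>0$ such that $M[\tilde F]$ is homeomorphic to $M[F]$ whenever $\sup_x\|\tilde F-F\|_{2,x}<\varepsilon$.*

PROOF. By Lemma 2.2, all points of $S$ are stably $c$-regular for one $c\le\delta$. Put $\varepsilon=\bar c^{\,80}$. Then both feasible sets lie in $S$, and the points of $S$ are $c$-regular for both systems. The sufficiency proof of Theorem B uses regularity only at points of the two feasible sets, so it applies with $c(x)=c$. ∎

**COROLLARY 4.2.**

(i) *If all Hessians $D^2F_i(x)$, $x\in M$, are compact operators, then $M$ is $C^2_S$-stable if and only if* (MFCQ) *holds on $M$.*

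(ii) *There are a function $h\in C^\infty(X,\mathbf R)$ and a nondegenerate interval such that, for every $t$ in the interval, the constraint $h-t=0$ violates* (MFCQ) *and yet defines a $C^2_S$-stable Hilbert manifold.*

(iii) *Let $A_1,\dots,A_m$ be bounded symmetric operators on $X$, and let $b\in\mathbf R^m$. Suppose that $\sigma\big(\sum\lambda_i(A_i-b_i\mathrm{Id})\big)>0$ for all $\lambda\ne0$. Then*
$$S_b=\{x\in X\mid\|x\|=1,\ \langle A_ix,x\rangle=b_i,\ i=1,\dots,m\}$$
*is $C^2_S$-stable and homeomorphic to $X$.*

PROOF. In (i) we have $\sigma=0$ for every abnormal multiplier, so (ESCQ) reduces to (MFCQ).

For (ii), let $h_0$ be Kupka's $C^\infty$-function on $\ell_2$ whose critical values contain an interval [11]. On $X\cong\ell_2\times\ell_2\times\ell_2$ put
$$h(x,y,z)=h_0(x)+\|y\|^2-\|z\|^2 .$$
Every critical value of $h_0$ is a critical value of $h$, and $\sigma(\pm D^2h)\ge2$ everywhere. Now apply Theorems A and B.

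For (iii), put $Q_i(x)=\langle A_ix,x\rangle-b_i\|x\|^2$. The cone $\Gamma=\{Q_1=\dots=Q_m=0\}$ satisfies (ESCQ) at every point, including its vertex. It is therefore a contractible Hilbert manifold, and by (T2) it is homeomorphic to $X$. It follows that $\Gamma\setminus\{0\}\cong S_b\times(0,\infty)$ is nonempty and contractible, and hence so is $S_b$.

Next, describe $S_b$ by the equations $Q_i=0$ and $\|x\|^2-1=0$. An abnormal multiplier $(\lambda,\nu)$ at $x$ satisfies
$$\sum\lambda_i(A_i-b_i\mathrm{Id})x+\nu x=0 .$$
Taking the inner product with $x$ gives $\nu=0$. So $\lambda\ne0$, and the hypothesis yields (ESCQ). The equations in the statement are an invertible linear combination of these, so they satisfy (ESCQ) too. Theorems A and B and (T2) give the assertion. ∎

The hypothesis in (iii) says that $b$ is an interior point of the joint essential numerical range of the $A_i$. It does not prevent $b$ from being a joint eigenvalue, and in that case (MFCQ) fails at every corresponding unit eigenvector. For example, let $A$ be multiplication by $-1$, $0$ and $1$ on the three unit subintervals of $(0,3)$, acting on $L^2(0,3)$, and let $b=0$. Then (MFCQ) fails along an infinite-dimensional sphere in $S_0$. Nevertheless $S_0$ is $C^2_S$-stable and homeomorphic to Hilbert space.
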